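# Adapting to Overlap and Drift in Delayed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Late feedback should be expensive only when the world changes before it arrives. Consider $K$ actions that affect the outcome through an observed state, with a delay of $d$ rounds and a horizon $T$. Baghi (2026) proved regret $\widetilde O(\sqrt V+\sqrt{dT})$, where $V$ is small when the actions overlap. That paper left open whether one algorithm can also adapt to the drift $E_2\le T$ of the losses during the wait. We show that one can. Given only the action-to-state map and the delay, our algorithm has regret
$$O\Big(\sqrt{V\log K}+\sqrt{dE_2\min\{\log K,T/d\}}+d\Big).$$
Outcomes may be noisy, and no budget is supplied. The middle term matches both branches of the known lower bound. We then determine the minimax regret up to an absolute constant, jointly in the action count, the effective dimension, the delay, the horizon and the drift. The upper bound in this second result is non-constructive.

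## 1 Introduction

A lender finds out months later whether a loan was sound. A subscription service finds out at renewal whether an offer paid off. Both see an early sign, such as a first repayment or a week of use, and both keep deciding in the meantime. Usually the conditions under which the outcome arrives are close to those under which the decision was made, so the outcome is old but still accurate.

The price of delay should therefore depend on how far the mean losses move during the wait. Noise in single outcomes should be paid for once, without a factor of $d$.

Existing guarantees do not make this separation. Zimmert and Seldin (2020) obtain the worst-case rate $\sqrt{KT}+\sqrt{dT\log K}$ from the actions alone. Esposito et al. (2023) add intermediate states and treat stationary and arbitrary state losses as separate regimes. For a known action-to-state map, Baghi (2026) replaces $K$ by an effective dimension, but the delay term remains $\sqrt{dT\log K}$ even when the losses never move. Optimistic methods pay for the error of a prediction in each round. With noisy outcomes that error is of constant order, and $\sqrt{dT}$ returns.

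We separate noise from drift by sharing each outcome across a block of rounds as well as across actions. Theorem 1 gives one algorithm that adapts to overlap and drift without knowing either. Theorem 2 gives the exact order of the minimax regret under both budgets. Table 1 compares the settings.

**Table 1.** Features covered by each guarantee.

| | delayed | uses overlap | delay term shrinks with drift or hint error | needs no supplied hints |
|---|:-:|:-:|:-:|:-:|
| Zimmert and Seldin (2020) | ✓ | ✗ | ✗ | ✓ |
| Eldowa et al. (2024) | ✗ | ✓ | n/a | ✓ |
| Bar-On and Mansour (2024) | ✓ | ✗ | ✓ | ✗ |
| Baghi (2026) | ✓ | ✓ | ✗ | ✓ |
| this paper | ✓ | ✓ | ✓ | ✓ |

The closest work is Baghi (2026), from which we take the model, the drift measure and the question. The effective dimension is one plus the $\chi^2$ information used by Eldowa et al. (2024). Appendix C covers the other neighbouring results and credits the techniques we borrow.

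## 2 Problem formulation

There are $K\ge2$ actions, a finite set of states, a known row-stochastic matrix $P$, and a known delay $1\le d\le T$. In round $t$ the learner draws $A_t$ from a distribution of its choice and sees a state $S_t\sim P(\cdot\mid A_t)$. A loss $X_t\in[0,1]$ is generated and becomes usable in round $t+d+1$. Given $A_t$, $S_t$ and the whole past, including undelivered outcomes, its mean is $\theta_t(S_t)$.

The vectors $\theta_t$ have entries in $[0,1]$ and are *oblivious*, that is, fixed before play. The action losses are $c_t=P\theta_t$, with $c_t=c_1$ for $t\le0$. Regret and drift are
$$\mathbb E[R_T]=\mathbb E\sum_tc_t(A_t)-\min_a\sum_tc_t(a),\qquad E_2=\sum_t\|c_t-c_{t-d}\|_\infty^2 .$$

For a distribution $x$ on actions let $q_x(s)=\sum_ax(a)P(s\mid a)$. For $a$ in the support of $x$ put
$$\chi_x(a)=\sum_{s:q_x(s)>0}\frac{P(s\mid a)^2}{q_x(s)}-1,\qquad v(x)=1+\sum_ax(a)\chi_x(a).$$
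The *effective dimension* $v_t$ is the value of $v$ at the distribution played in round $t$, and $\bar v=\sup_xv(x)$. Since $q_x(s)\ge x(a)P(s\mid a)$, we have
$$0\le x(a)\chi_x(a)\le1,\qquad\text{and also}\qquad \bar v\le\sum_s\max_aP(s\mid a)\le K.\tag{1}$$

Logarithms are natural, and $\lesssim$ and $\asymp$ hide absolute constants. We write $[z]_M$ for the projection of $z$ on $[-M,M]$. We use a continuous iterated logarithm: $\log^*y=y$ on $[0,1]$, and $\log^*y=1+\log^*(\log y)$ for $y>1$. It is within one of the usual integer version.

## 3 Pooling across actions and rounds

Cut time into blocks of $d$ rounds and hold the play distribution fixed within each block. Two copies of the learner take alternate blocks, so each has all its own outcomes before it acts again.

Number one copy's blocks by $j$. Let $x_j$ be the distribution played and $C_j$ the sum of $c_t$ over block $j$. Let $Z_j$ be the clipped state-pooled estimate of $C_j$, up to a common shift (Appendix A). With $u_j=\eta^2d\,\chi_{x_j}$, the algorithm **Block-State-EXP3** plays a solution of
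$$x_j\ \propto\ x_{j-1}^{3/4}\,x_{j-2}^{1/4}\,\exp\Big(-\tfrac\eta4(2Z_{j-1}-Z_{j-2})+u_j-\tfrac12u_{j-1}-\tfrac14u_{j-2}\Big).$$
It halves $\eta$ and restarts whenever an upper estimate of its own regret becomes too large.

**Theorem 1.** *Let $P$ be known and $(\theta_t)$ oblivious, and let $V=\sum_t(v_t-1)\le(\bar v-1)T$. Block-State-EXP3, whose only inputs are $P$ and $d$, satisfies at every horizon $T$*
$$\mathbb E[R_T]\ \lesssim\ \mathbb E\sqrt{V\log K}+\sqrt{d\,E_2\min\{\log K,\,T/d\}}+d .$$

Theorem 1 of Baghi (2026) gives order $\sqrt{(V^-+dT)\log K}+d\log K$. There $V^-$ is a budget, fixed in advance, on the same sum along that algorithm's play. Here $dT$ becomes $dE_2$, the realized sum replaces the budget, and the additive term loses its logarithm.

The gain can be polynomial. If $K$ is fixed, $d=\sqrt T$, and the means change a bounded number of times, then $E_2=O(d)$ and the guarantee falls from $T^{3/4}$ to $T^{1/2}$. The drift term has the order of the lower bound in Baghi (2026, Theorem 2) with $K-1$ drifting directions. That lower bound holds even for a learner shown $c_{t-d}$, which ours is not.

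The proof rests on a summation by parts that splits the regret into an observable term, a drift term and a noise term (Lemma 3). Noise is charged through the variance of a block sum, which is of order $d$ rather than $d^2$. The terms $u_j$ let the distribution move by an arbitrary factor between blocks, so $\eta$ need not be below $1/d$.

**The exact price of waiting.** Fix $K$, $d$ and $T$, and for each $P$ consider the minimax regret over environments with $E_2\le\mathcal E$. Let $R^*(\kappa,\mathcal E)$ be its supremum over all $P$ with $K$ rows and $\bar v\le\kappa$, on any finite state space.

**Theorem 2.** *For all $2\le\kappa\le K$, $1\le d\le T$ and $0\le\mathcal E\le T$,*
$$R^*(\kappa,\mathcal E)\asymp\min\{T,\ R_{\rm explore}+R_{\rm drift}+R_{\rm start}\},$$
*where*
$$\begin{aligned}R_{\rm explore}&=\sqrt{\kappa T\log(eK/\kappa)},\\ R_{\rm drift}&=\sqrt{\min\{d\mathcal E\log K,\ T\mathcal E,\ dT\log\kappa\}},\\ R_{\rm start}&=d\,\big(1+\log^*d-\log^*(d/\kappa)\big).\end{aligned}$$

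The first term is the cost without delay. The second shows that overlap also limits the cost of drift, through the branch $dT\log\kappa$. The third is present even for stationary losses, and it cannot be replaced by $d$: take $\kappa=K=d$ and $T\approx d\log^*d$.

By Theorem 2, Block-State-EXP3 is always within $O(\sqrt{\log K})$ of the minimax rate. It attains that rate when $K^\beta\le\kappa\le K^{1-\beta}$ for a fixed $\beta>0$.

## 4 Discussion

One algorithm can exploit overlap and slow drift together, and under Theorem 1 the delay multiplies only the drift. Three limitations remain. The matrix $P$ is assumed known. Each block requires a fixed point or a convex programme (Remark 1), and we have neither optimized the constants nor run experiments. The upper bound of Theorem 2 comes from minimax duality and uses $T$ and $\mathcal E$; we do not give an explicit algorithm attaining it in every regime.

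## A The block estimator

**Blocks.** Block $b$ ends in round $bd$. Block $b+2$ starts in round $bd+d+1$, when every outcome of block $b$ is usable. A final incomplete block costs at most $d$, so the proofs consider complete blocks only.

Within a copy let $\delta_j=\|C_j-C_{j-1}\|_\infty$ for $j\ge2$. The difference $C_j-C_{j-1}$ is the sum of $c_t-c_{t-d}$ over the $2d$ rounds ending with block $j$, and these windows are disjoint. Cauchy–Schwarz gives
$$\sum_{j\ge2}\delta_j^2\le2dE_2,\qquad\sum_{j\ge2}\delta_j\le\sqrt{TE_2}.\tag{2}$$

For a block played with distribution $x$ and with total loss $C$, define the estimate at rate $\eta$ and its error by
$$\zeta_t(a)=\Big(\frac{P(S_t\mid a)}{q_x(S_t)}-1\Big)X_t,\qquad Z(a)=\sum_{t\in\text{block}}[\zeta_t(a)]_{1/\eta},\qquad \xi(a)=Z(a)-C(a)+\langle x,C\rangle.\tag{3}$$

**The algorithm.** Let $L=\log(4K)$. Each copy runs epochs $k=0,1,\dots$ and numbers its blocks afresh in each epoch. Operations on vectors are coordinatewise.

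1. Set $\eta=L/(2^kd)$. Let $y_0,y_{-1}$ be uniform, and let $Z_j=u_j=0$ for $j\le0$.
2. For $j=1,2,\dots$:
   - *Extrapolate.* Set $h_j=\eta(2Z_{j-1}-Z_{j-2})+2u_{j-1}+u_{j-2}$ and $w_j\propto y_{j-1}^{3/4}y_{j-2}^{1/4}e^{-h_j/4}$.
   - *Balance.* Choose a positive distribution $x_j\propto w_j\exp(\eta^2d\,\chi_{x_j})$. Set $u_j=\eta^2d\,\chi_{x_j}$ and $y_j\propto w_je^{u_j}$.
   - *Play.* Draw each action of the block independently from $x_j$. Once the outcomes arrive, form $Z_j$ by (3).
   - *Test.* Let $U_j=\sum_{i\le j}(u_i-\eta Z_i)$. If $\max_aU_j(a)>10L$, start epoch $k+1$.

Here $y_j=x_j$. We keep two names so that the proof also covers Remark 1.

**Lemma 1.** *Let $x$ and $\eta>0$ be determined at the start of a block, and let $x(a)>0$. Conditionally on the past, $\mathbb E\,e^{\pm\eta\xi(a)}\le e^{\eta^2d\chi_x(a)}$.*

*Proof.* Given the history before round $t$, the variable $\zeta_t(a)$ has mean $\bar c_t=c_t(a)-\langle x,c_t\rangle$ and second moment at most $\chi_x(a)$. For every real $z$ we have $e^{[z]_1}\le1+z+z^2$. This is standard on $[-1,1]$, and outside it follows from $e\le3$ and $e^{-1}\le3/4$. Hence the conditional mean of $\exp(\pm\eta[\zeta_t(a)]_{1/\eta})$ is at most $\exp(\pm\eta\bar c_t+\eta^2\chi_x(a))$. Iterate over the $d$ rounds. ∎

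**Lemma 2.** *For every positive distribution $w$ and every $A>0$ there is a positive distribution $x\propto we^{A\chi_x}$.*

*Proof.* Let $M=e^{AK}/\min_aw(a)$. The map sending $x$ to the normalization of $we^{A\min\{\chi_x,M\}}$ is continuous on the compact convex set of distributions $x\ge e^{-AM}w$, and it preserves that set. Brouwer's theorem gives a fixed point $x$, with normalizer $W$. By (1),
$$0\le\mathrm{KL}(x\|w)=A\langle x,\min\{\chi_x,M\}\rangle-\log W\le AK-\log W.$$
So $x\ge e^{-AK}w$ and $\chi_x(a)\le1/x(a)\le M$. The truncation is therefore inactive. ∎

**Remark 1 (A convex programme suffices).** Let $A=\eta^2d$. For any positive $x_j$, with $u_j$ and $y_j$ defined from it as above, set
$$F_j=\langle x_j,u_j\rangle+\mathrm{KL}(x_j\|y_j)=\mathrm{KL}(x_j\|w_j)+\log\langle w_j,e^{A\chi_{x_j}}\rangle.\tag{4}$$
The last expression is convex in $x_j$, because each $\chi_x(a)$ is convex in $x$. At a fixed point it equals $A(v(x_j)-1)$, so its infimum is at most $A(\bar v-1)$. Appendix E uses the choice of $x_j$ only through $F_j$. Minimizing (4) to accuracy $A\varepsilon$ therefore gives Theorem 1 with $(\bar v-1+\varepsilon)T$ in place of $V$.

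**Lemma 3 (Decomposition).** *Let $x_1,\dots,x_n,x^\star$ be distributions and put $x_{n+1}=x_{n+2}=x^\star$. Let $C_j,Z_j$ be any vectors, zero for $j\le0$, and let $\xi_j=Z_j-C_j+\langle x_j,C_j\rangle\mathbf 1$. With all sums over $1\le j\le n$,*
$$\begin{aligned}\sum_j\langle x_j-x^\star,C_j\rangle={}&\sum_j\langle x_j-x^\star,2Z_{j-1}-Z_{j-2}\rangle+\sum_j\langle x_j-x_{j+1},C_j-C_{j-1}\rangle\\&+\sum_j\langle x^\star-2x_{j+1}+x_{j+2},\xi_j\rangle.\end{aligned}$$

*Proof.* The multiple of $\mathbf 1$ contributes nothing. On the right, the coefficient of $Z_j$ is
$$2(x_{j+1}-x^\star)-(x_{j+2}-x^\star)+(x^\star-2x_{j+1}+x_{j+2})=0.$$
The coefficient of $C_j$ is
$$(x_j-x_{j+1})-(x_{j+1}-x_{j+2})-(x^\star-2x_{j+1}+x_{j+2})=x_j-x^\star.\qquad∎$$

## B Proofs: the minimax upper bound

**Proof idea.** By duality it is enough to handle a known prior, and then each copy can play the posterior law of the best action. These laws form a martingale, so the first sum in Lemma 3 has mean zero and the second is controlled by entropy. The third is paid for by a convex potential. Its Tsallis part covers moderate changes of the posterior, and its $\log^*$ part covers very large ones.

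We need one property of $\log^*$. Its derivative is $1$ on $[0,1]$ and $(\log^*)'(\log y)/y$ beyond. By induction the derivative is positive, continuous and nonincreasing. So for $h\ge1$ the function $t\mapsto\log^*(he^t)=1+\log^*(\log h+t)$ is increasing and concave. At $t=h$ it is at least $1+\log^*h$. Therefore
$$\log^*(he^t)-\log^*h\ge\min\{1,t/h\}\qquad(h\ge1,\ t\ge0).\tag{5}$$

Set
$$\alpha=\frac1{2\log(eK/\kappa)}\le\frac12,\qquad\rho=\sqrt{\kappa T/\alpha}+d,\qquad p_0=\max\{1/\kappa,1/d\},\qquad\eta(p)=\frac{(\kappa p)^\alpha}{\alpha\rho}.$$
Let $G=G_1+G_2$, where
$$G_1(p)=-\frac4{\alpha\eta(p)},\qquad G_2(p)=2d\log^*\sqrt{d\max\{p,p_0\}}.$$
Both are nondecreasing and $\alpha<1$, so $\Psi(p)=\int_0^pG$ is finite and convex.

**Lemma 4.** *Let a block be played with $x$, and condition on the earlier data. Fix $a$ with $p=x(a)>0$, and write $\chi=\chi_x(a)$ and $\eta=\eta(p)$. Project the estimate (3) at rate $\eta$ on $[-d-1/\eta,\,d+1/\eta]$, and let $Y$ be plus or minus the resulting error. Then $\mathbb EY\le2\eta d\chi$. Moreover, for every random $p'\in[0,1]$ with mean $p$, however it depends on $Y$,*
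$$\mathbb E[p'Y]\le6\eta dp\chi+\mathbb E\Psi(p')-\Psi(p).$$
*Both claims also hold when $(\theta_t)$ is drawn from a prior.*

*Proof. Moments.* Let $Y^0$ be the error before projection, with the same sign. The bound of Lemma 1 holds for each $(\theta_t)$, hence also under a prior. The estimated quantity lies in $[-d,d]$, so $Y$ is the projection of $Y^0$ on an interval containing $[-1/\eta,1/\eta]$. Thus $|Y|\le|Y^0|$ and $|Y|\le M:=2d+1/\eta$. Also
$$e^{\eta Y}\le e^{\eta Y^0}+e^{-1}\mathbf 1\{\eta|Y^0|>1\}\le e^{\eta Y^0}+\cosh(\eta Y^0)-1.$$
Lemma 1 gives $\mathbb Ee^{\eta Y}\le2e^{\eta^2d\chi}-1\le e^{2\eta^2d\chi}$. Jensen's inequality gives the first claim.

*Young's inequality.* Let $f$ be continuous and strictly increasing, with $f(0)=0$ and range containing $(-1,\infty)$. Put $\tau(z)=\min\{f^{-1}(z-1),M\}$. For $y\le M$ and $r\ge0$,
$$(r-1)y\le\int_0^yf+\int_1^r\tau.\tag{6}$$
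Indeed, the right side minus the left is convex in $r$, and it vanishes with zero derivative at $r=1+f(y)$. We take $r=p'/p$ and $\mu=\sqrt{p/d}$, and distinguish two cases.

*Case A: $p\le p_0$ or $\eta\ge\mu$.* Apply (6) with $f(y)=e^{\eta y}-1$ to $y=Y-2\eta d\chi$. Since $\mathbb Ee^{\eta y}\le1$, we get $\mathbb E[rY]\le2\eta d\chi+\mathbb E\int_1^r\tau$. Here $f^{-1}(z-1)=(\log z)/\eta$.

*Case B: $p>p_0$ and $\eta<\mu$.* Now $\mu\le p$ and $|\zeta_t(a)|\le1/p$, so the clipping in (3) is inactive at both rates $\eta$ and $\mu$. Lemma 1 at rate $\mu$, together with (1), gives $\mathbb E\cosh(\mu Y)\le e^{p\chi}\le1+2p\chi$.

Take $f(y)=(\eta/\mu)(e^{\mu y}-1)$ for $y\ge0$ and $f(y)=\eta y$ for $y<0$. Then $\int_0^yf\le2\eta\mu^{-2}(\cosh\mu y-1)$, so $\mathbb E\int_0^Yf\le4\eta d\chi$. With the first claim, (6) gives $\mathbb E[rY]\le6\eta d\chi+\mathbb E\int_1^r\tau$. For $z\ge1$,
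$$f^{-1}(z-1)=\frac1\mu\log\Big(1+\frac\mu\eta(z-1)\Big)\le\frac{\log z}\mu+\frac{1-1/z}\eta.$$

*Comparison with $G$.* It remains to show that $\tau(z)\le G(pz)-G(p)$ for $z\ge1$, with the reverse inequality for $z\le1$. For then
$$p\int_1^r\tau\le\Psi(p')-\Psi(p)-G(p)(p'-p),$$
and the last term has mean zero.

We have $G_1(pz)-G_1(p)=4(1-z^{-\alpha})/(\alpha\eta)$. For $z\le1$ this is at most $(\log z)/\eta$, which is at most $\tau(z)$ in both cases. Since $G_2$ is nondecreasing, this settles $z\le1$.

For $z\ge1$, the inequality $4(1-e^{-t})\ge\min\{t,3\}$ gives
$$G_1(pz)-G_1(p)\ge\min\{\log z,\,3/\alpha\}/\eta.\tag{7}$$
If $p\le p_0$, then $(\kappa p)^\alpha\le\max\{1,\sqrt{\kappa/d}\}\le\rho/d$. Hence $d\le1/(\alpha\eta)$ and $M\le3/(\alpha\eta)$, so (7) suffices.

If $p>p_0$, then $\mu d=\sqrt{dp}\ge1$, and in both cases
$$\tau(z)\le\frac{\min\{\log z,1\}}\eta+\min\Big\{\frac{\log z}\mu,\,2d\Big\}.$$
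When $\log z\le2\mu d$ this follows from the formulas for $f^{-1}$, and otherwise the right side equals $M$. The first term is covered by (7). The second is at most $G_2(pz)-G_2(p)$, by (5) with $h=\sqrt{dp}$ and $t=\frac12\log z$. ∎

*Proof of the upper bound in Theorem 2.* The bound $T$ is trivial. The learner may replace each outcome by a Bernoulli draw with that mean, so we may assume binary outcomes. There are then finitely many deterministic policies, and regret is bounded. By the minimax theorem it suffices to bound the Bayesian regret for every finitely supported prior on sequences with $E_2\le\mathcal E$.

Let $x^\star$ be the point mass on the best action for the whole horizon. Fix a copy with $n\le T/d$ blocks. It plays $x_j=\mathbb E[x^\star\mid\mathcal H_{j-1}]$, where $\mathcal H_{j-1}$ is the data of its own earlier blocks. With $x_{n+1}=x_{n+2}=x^\star$, the sequence $(x_j)$ is a martingale.

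Apply Lemma 3 with the estimates of Lemma 4. If $x_j(a)=0$, set $Z_j(a)=0$; such an action has zero weight in $x^\star$, $x_{j+1}$ and $x_{j+2}$ almost surely. The first sum has mean zero, since $2Z_{j-1}-Z_{j-2}$ is $\mathcal H_{j-1}$-measurable.

*The drift sum.* Its first term is at most $d$. We bound the mean of the remaining terms in three ways.

- Each term is at most $2\delta_j$, so (2) gives $2\sqrt{T\mathcal E}$.
- For a martingale, expected relative entropies telescope, so $\sum_j\mathbb E\,\mathrm{KL}(x_{j+1}\|x_j)=\mathbb E\,\mathrm{KL}(x^\star\|x_1)\le\log K$. Pinsker's inequality, Cauchy–Schwarz and (2) give $2\sqrt{d\mathcal E\log K}$.
- Each term is at most $d\|q_{x_j}-q_{x_{j+1}}\|_1$, and $(q_{x_j})$ is also a martingale. Its expected relative entropies sum to $\sum_ax_1(a)\mathrm{KL}(P(\cdot\mid a)\|q_{x_1})$, which is at most $\log v(x_1)\le\log\kappa$ by Jensen's inequality. This gives $d\sqrt{2n\log\kappa}\le\sqrt{2dT\log\kappa}$.

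So the drift sum has mean at most $d+2R_{\rm drift}$.

*The noise sum.* Put $\omega_j(a)=x_j(a)\chi_{x_j}(a)\in[0,1]$ and $\Phi_j=\mathbb E\sum_a\Psi(x_j(a))$. By convexity, $\Phi_j$ is nondecreasing and lies between $K\Psi(1/K)$ and $\Psi(1)$. For $x^\star$ use the first claim of Lemma 4, conditionally on $(\theta_t)$. For $x_{j+1}$ and $x_{j+2}$ use the second claim. The noise sum then has mean at most
$$20d\sum_j\mathbb E\sum_a\eta(x_j(a))\,\omega_j(a)+4\big(\Psi(1)-K\Psi(1/K)\big).$$
Hölder's inequality gives $\sum_ax_j(a)^\alpha\omega_j(a)\le\sum_ax_j(a)^\alpha\omega_j(a)^{1-\alpha}\le\kappa^{1-\alpha}$. So the first part is at most $20\kappa T/(\alpha\rho)\le20\rho$. For the second part,
$$\begin{aligned}\Psi(1)-K\Psi(1/K)&=\int_0^1\big(G(p)-G(p/K)\big)\,\mathrm dp\\&\le\frac{4\rho(K/\kappa)^\alpha}{1-\alpha}+2d\big(\log^*\sqrt d-\log^*\sqrt{d/\kappa}\big)\\&\le8\sqrt e\,\rho+2R_{\rm start}.\end{aligned}$$
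The last step uses $\log^*\sqrt y\ge\log^*y-1$, which follows from $y\le e^{\sqrt y}$.

Finally $\rho=\sqrt2R_{\rm explore}+d$ and $d\le R_{\rm start}$. Adding the two copies and the incomplete block completes the proof. ∎

## C Relation to other guarantees

**Neighbouring settings.** Dudík et al. (2011) show that delay is additive for policy classes under i.i.d. data. Sachs et al. (2022) separate variance from variation, with gradient feedback and no delay. Flaspohler et al. (2021), Hsieh et al. (2022) and Esposito et al. (2026) combine optimism with delay. They charge the prediction error of the observed gradients, which includes their noise. Bar-On and Mansour (2024) treat bandit feedback with supplied hints. Baghi (2026, Remark 2) notes that this yields no bound in $E_2$ for noisy outcomes.

The form of $R_{\rm explore}$ is known from bandits with expert advice. See Kale (2014) and Cesa-Bianchi et al. (2025) for upper bounds, and Ito (2024) and Chase et al. (2026) for lower bounds. The $\log\kappa$ branch parallels the full-information bound of Eldowa et al. (2024). Agarwal et al. (2017) found an iterated logarithm in the number of adaptive rounds needed to identify a best arm, and $R_{\rm start}$ reflects the same phenomenon.

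**Borrowed techniques.**

- Alternating copies go back to Weinberger and Ordentlich (2002). Wan et al. (2024) use blocks to keep estimator variance apart from delay.
- The extrapolation $2Z_{j-1}-Z_{j-2}$ is the optimism of Chiang et al. (2012) and Rakhlin and Sridharan (2013). Regularizing towards several past iterates appears in Esposito et al. (2026).
- The pooled estimate and variance bonuses originate in Auer et al. (2002). The centring follows Eldowa et al. (2024), and Lemma 1 is in the manner of Catoni (2012).
- The programme (4) is a form of exploration by optimisation (Lattimore and Szepesvári, 2020).
- Appendix B follows the Bayesian route of Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore and Szepesvári (2019).

## D Proofs: the lower bounds

**Proof idea.** Each term of Theorem 2 has its own family of instances, on which the average regret is at least a constant times the minimum of that term and $T$. The largest of the three bounds gives the theorem.

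Outcomes are Bernoulli throughout. If a construction has fewer than $K$ rows we repeat rows, and a play of a repeat counts as a play of the original. The law $\mathbb P_0$ has all state means equal to $\frac12$. Histories include the learner's random seed.

*Start-up.* Let $k=\lfloor\kappa\rfloor$, and let $P$ map the actions deterministically onto $k$ states. Then $\bar v\le\kappa$ by (1). A uniformly drawn state $s^\star$ has mean $0$ and the others have mean $\frac12$, so $E_2=0$. The first block is played without feedback and costs at least $d/4$.

Let $N_b(s)$ count the visits to $s$ in the first $b$ blocks. Because of the delay, it is determined by the history through block $b-1$. On that history the likelihood ratio of the instance $s^\star=s$ to $\mathbb P_0$ is at most $2^{N_{b-1}(s)}$.

Put $M_0=\max\{2,d/k\}$ and $M_b=\exp(\exp M_{b-1})$. Since $\sum_sN_b(s)=bd$,
$$\Pr\big(N_{b-1}(s^\star)\le M_{b-1},\ N_b(s^\star)>M_b\big)\le\frac{2^{M_{b-1}}}k\cdot\frac{bd}{M_b}\le2^{-b-1}.$$
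For the last step, $M=M_{b-1}$ is at least $\max\{b+1,d/k\}$, so $b\,2^{b+1}(d/k)2^M\le16^M\le M_b$. Hence, with probability at least $\frac12$, we have $N_b(s^\star)\le M_b$ for all $b$.

Take $b=\min\{\lfloor T/d\rfloor,\lfloor(\log^*d-\log^*M_0)/2\rfloor\}$. If $b\ge1$, then $M_b\le d$ and the regret is at least $(b-1)d/4$. Also $\log^*M_0\le\log^*(d/\kappa)+2$, because $d/k\le2d/\kappa$ and $2y\le e^y$. The regret is therefore at least $\frac d4\max\{1,b-1\}\gtrsim\min\{T,R_{\rm start}\}$.

*Drift.* We place the block signs of Baghi (2026) on overlapping rows. Let $B=\lfloor T/d\rfloor$. If $B=1$, the bound $d/4$ above is already of order $T$, so assume $B\ge2$. Set
$$m=\min\{\lfloor\log_2K\rfloor,B-1\},\qquad\varepsilon^2=\min\Big\{\frac14,\frac{\log\kappa}{6m}\Big\},\qquad\gamma=\frac12\min\big\{\varepsilon,\sqrt{\mathcal E/T}\big\}.$$
Actions $a$ and states $\sigma$ lie in $\{\pm1\}^m$, and $P(\sigma\mid a)=\prod_i(1+\varepsilon a_i\sigma_i)/2$. Convexity of $1/q$ gives
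$$\bar v\le\max_{a,a'}\sum_\sigma\frac{P(\sigma\mid a)^2}{P(\sigma\mid a')}=\Big(1+\frac{4\varepsilon^2}{1-\varepsilon^2}\Big)^m\le e^{6\varepsilon^2m}\le\kappa.$$

Assign $n=\lfloor(B-1)/m\rfloor$ of the blocks $2,\dots,B$ to each coordinate. On a block $b$ assigned to coordinate $i$, let $\theta_t(\sigma)=\frac12+(\gamma/\varepsilon)\beta_b\sigma_i$, where the $\beta_b$ are independent uniform signs. On all other rounds let $\theta_t\equiv\frac12$. Then $c_t(a)=\frac12+\gamma\beta_ba_i$ on block $b$, and $E_2\le4\gamma^2T\le\mathcal E$ for every choice of signs.

The actions in block $b$ are independent of $\beta_b$, so the learner's expected loss is $T/2$. The best action optimizes each coordinate separately, and a sum of $n$ signs has mean absolute value at least $\sqrt{n/3}$. So the regret is at least $d\gamma m\sqrt{n/3}\gtrsim\gamma\sqrt{dTm}$. This is of order $R_{\rm drift}$, since $m\asymp\min\{\log K,T/d\}$ and $\mathcal E\le T$.

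*Exploration.* We adapt the grouped experts of Ito (2024), making the advice part of the state. Let $k=\lfloor\kappa/2\rfloor$ and $m=\lfloor K/k\rfloor\ge\max\{2,K/\kappa\}$. Action $(g,i)\in[k]\times[m]$ produces the state $(g,\sigma)$, where $\sigma\in\{\pm1\}^m$ is uniform subject to $\sigma_i=1$. By (1), $\bar v\le2k\le\kappa$.

Let $n=\lceil8T/k\rceil$ and $\varepsilon^2=\min\{1,(\log m)/(4n)\}$. Instance $(g,i)$ is stationary, with $\theta(g',\sigma)=\frac12(1-\varepsilon\sigma_i\mathbf 1\{g'=g\})$. Action $(g,i)$ is then better than every other by $\varepsilon/2$. Let $\pi$ be the probability, averaged over instances, that the best action is played more than $T/2$ times.

The likelihood ratio $\Lambda_{g,i}$ to $\mathbb P_0$ gains a factor $1+\varepsilon\sigma_i(1-2X_t)$ each time group $g$ is played. Under $\mathbb P_0$ this factor has conditional second moment $1+\varepsilon^2$. For $i\ne i'$ the product of the two factors has conditional mean $1$, since $\mathbb E[\sigma_i\sigma_{i'}]=0$ under every action.

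If $n\le T/2$, stop $\Lambda_{g,i}$ at the $n$th play of group $g$, or at $T$ if there is none. Then
$$\mathbb E_0\Big(\frac1m\sum_i\Lambda_{g,i}\Big)^2\le1+\frac{e^{\varepsilon^2n}}m\le2.$$
Let $N_g$ count the plays of group $g$. The event $N_g\ge n$ is determined at the stopping time, so Cauchy–Schwarz gives
$$\pi\le\frac1k\sum_g\sqrt{2\,\mathbb P_0(N_g\ge n)}\le\sqrt{\frac{2T}{kn}}\le\frac12.$$

If $n>T/2$, do not stop. Then $\mathbb E_0\Lambda_{g,i}^2\le e^{\varepsilon^2T}\le\sqrt m$. At most one action is played more than $T/2$ times, so $\pi\le m^{1/4}(km)^{-1/2}\le2^{-1/4}$.

In both cases the regret is at least $(1-\pi)\varepsilon T/4\gtrsim\min\{T,R_{\rm explore}\}$. This completes the proof of Theorem 2. ∎

## E Proof of Theorem 1: overlap and drift without tuning

Fix a copy and an epoch, with the numbering of Appendix A. Define
$$N_j^\pm=\log\langle y_j,e^{\pm\eta\xi_j-u_j}\rangle.$$
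By Lemma 1, the processes $\exp\sum_{j\le n}N_j^\pm$ and $\exp\sum_{j\le n}(\eta\xi_j(a)-u_j(a))$ are nonnegative supermartingales that start at one. We stop them at the epoch's last complete block. By Ville's inequality, conditionally on the start of the epoch, each of these sums ever exceeds $z$ with probability at most $e^{-z}$.

**The test statistic.** The next bound holds on every path and for every $\eta$.

**Lemma 5.** *After any $n$ blocks of the epoch, and for every action $a$,*
$$U_n(a)\le5\log K+\eta d+5\sum_{j=1}^nF_j+\sum_{j=2}^n\min\{\eta^2\delta_j^2,\,2\eta\delta_j\}+\sum_{j=1}^n(N_j^++2N_j^-).$$

*Proof.* Let $x^\star$ be the point mass on $a$, and in this proof put $x_{n+1}=x_{n+2}=x^\star$. Since $-Z_j(a)=\langle x_j-x^\star,C_j\rangle-\xi_j(a)$, Lemma 3 gives
$$\begin{aligned}U_n(a)=\sum_j\Big[&u_j(a)+\eta\langle x_j-x^\star,2Z_{j-1}-Z_{j-2}\rangle\\&+\eta\langle x_j-x_{j+1},C_j-C_{j-1}\rangle+\eta\langle x_{j+2}-2x_{j+1},\xi_j\rangle\Big].\end{aligned}$$

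*Noise.* The inequality $\langle x,f\rangle\le\mathrm{KL}(x\|y)+\log\langle y,e^f\rangle$ gives
$$\eta\langle x_{j+2}-2x_{j+1},\xi_j\rangle\le\langle x_{j+2}+2x_{j+1},u_j\rangle+\mathrm{KL}(x_{j+2}\|y_j)+2\,\mathrm{KL}(x_{j+1}\|y_j)+N_j^++2N_j^-.$$
Shifting indices,
$$\sum_j\langle x_{j+2}+2x_{j+1},u_j\rangle=\sum_j\big[\langle x_j-x^\star,2u_{j-1}+u_{j-2}\rangle+3u_j(a)\big].$$

*Drift.* The term $j=1$ is at most $\eta d$. For $j\ge2$ the term is at most $2\eta\delta_j$. By Pinsker's inequality and (4), it is also at most
$$\eta\delta_j\big(\|x_j-y_j\|_1+\|x_{j+1}-y_j\|_1\big)\le\eta^2\delta_j^2+F_j+\mathrm{KL}(x_{j+1}\|y_j).$$

*Telescoping.* After these bounds, it remains to prove
$$\sum_j\Big[\langle x_j-x^\star,h_j\rangle+4u_j(a)+3\,\mathrm{KL}(x_{j+1}\|y_j)+\mathrm{KL}(x_{j+2}\|y_j)\Big]\le5\log K+4\sum_jF_j.\tag{8}$$
The update says that $h_j-4u_j=3\log y_{j-1}+\log y_{j-2}-4\log y_j$, up to a multiple of $\mathbf 1$. Take the inner product with $x_j-x^\star$, and write $\phi_j=\mathrm{KL}(x^\star\|y_j)=-\log y_j(a)$. This gives
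$$\langle x_j-x^\star,h_j\rangle+4u_j(a)=4F_j+3\phi_{j-1}+\phi_{j-2}-4\phi_j-3\,\mathrm{KL}(x_j\|y_{j-1})-\mathrm{KL}(x_j\|y_{j-2}).$$
The $\phi$ terms sum to $5\log K-4\phi_n-\phi_{n-1}$. The negative relative entropies cancel those in (8), except for the ones whose first argument is $x_{n+1}$ or $x_{n+2}$. Those total at most $4\phi_n+\phi_{n-1}$, which proves (8). ∎

*Proof of Theorem 1.* Fix a copy, and let $p_k$ be the probability that its epoch $k$ contains a complete block. In that epoch $\eta=L/(2^kd)$.

*The cost of one epoch.* Let $a^\star$ be the best action for the whole horizon, which is deterministic. Suppose the epoch has $n$ complete blocks. The last one costs at most $d$. For the others,
$$\eta\sum_{j<n}\big(\langle x_j,C_j\rangle-C_j(a^\star)\big)=U_{n-1}(a^\star)+\sum_{j<n}\big(\eta\xi_j(a^\star)-u_j(a^\star)\big).$$
The first term on the right is at most $10L$, because the test did not fire (we set $U_0=0$). The second is at most its running maximum, whose conditional mean is at most $1$ by Ville's inequality. So the epoch contributes at most
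$$p_k\big((10L+1)/\eta+d\big)\le12\cdot2^kd\,p_k$$
to the expected regret.

*When an epoch ends.* Call the epoch *unlucky* if a partial sum of $N_j^+$ or of $N_j^-$ exceeds $L$. Given the start of the epoch, this has probability at most $2e^{-L}\le\frac14$.

Suppose the epoch is not unlucky. We have $\eta d\le L$ and $\sum_jF_j\le\eta^2V$. Lemma 5 and (2) then give, throughout the epoch,
$$\max_aU_n(a)\le9L+5\eta^2V+2\min\big\{\eta^2dE_2,\ \eta\sqrt{TE_2}\big\}.$$
If the test fires, one of the last two terms exceeds $L/2$. Either possibility implies
$$2^kd=\frac L\eta<Q:=\sqrt{10VL}+4\sqrt{dE_2\min\{L,T/d\}}.$$
Hence $p_{k+1}\le p_k/4+\Pr(2^kd<Q)$.

*Summing the epochs.* The sum $\Sigma=\sum_k2^kd\,p_k$ is finite, since there are at most $T$ epochs. The recursion gives
$$\Sigma\le d+\frac\Sigma2+2\,\mathbb E\sum_{k:\,2^kd<Q}2^kd\le d+\frac\Sigma2+4\,\mathbb EQ,$$
so $\Sigma\le2d+8\,\mathbb EQ$. Each copy has expected regret at most $12\Sigma$. Adding the two copies and the incomplete block,
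$$\mathbb E[R_T]\le192\,\mathbb EQ+49d.$$
Since $L\le3\log K$, this is the stated bound. ∎
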